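\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\bf When continuous spins become discrete:\\
the spherical $P$-spin glass with $P$ growing with $N$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\medskip

We study the fully connected Gaussian spherical $P$-spin glass with distinct
indices in each coupling, when $P$ grows with the number $N$ of spins. For
$1\ll P\ll N$ we find, up to $o(1)$, the squares of the ground state energy
per spin and of the zero-temperature ferromagnetic threshold for a $\pm1$
message. Both behave as $\ln\min(P,N/P)$. They peak at
$P\approx1.53\sqrt{N/\ln N}$, where the spins of the glassy vacuum follow a
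$\phi^4$ law; beyond this scale the spins become Ising. Without signal, we also
find the ground state energy for $P/N\to\alpha\in(0,1)$, and the leading free
energy for $P=N^{a+o(1)}$, $0<a<1$.

\bigskip

Sourlas \cite{So} turned Derrida's $P$-spin model \cite{De} into a code. The
message is written into the couplings, noise is added, and the receiver looks
for the vacuum. Saakian \cite{Sa} carried this scheme over to continuous spins
on the sphere $\Sigma=\{\sigma\in\R^N:|\sigma|^2=N\}$. For $2\le P\le N$ put
\[
\Psi(\sigma)=\binom NP^{-1/2}(\sigma_{i_1}\cdots\sigma_{i_P})_{i_1<\dots<i_P},
\quad X(\sigma)=\frac{\langle g,\Psi(\sigma)\rangle}{\sqrt N},
\quad K(\sigma,\tau)=\langle\Psi(\sigma),\Psi(\tau)\rangle,
\]
where $g$ is a standard Gaussian vector. The hamiltonian with message
$\xi\in\Sigma$ and signal $h\ge0$ is
\begin{equation}
H=-NF,\qquad F(\sigma)=hK(\sigma,\xi)+X(\sigma).
\end{equation}
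In the notation of \cite{Sa}, $h=\sqrt2J_0/J$. A vacuum is a maximizer of $F$,
and $E=\E\max_\Sigma X$ is the depth of the glass per spin. Taking $N\to\infty$
and then $P\to\infty$, Saakian found a ferromagnetic vacuum for $h^2>\ln P$, to
leading order. A signal $h$ carries at most $h^2/2$ nats per spin, so this
suggests that a continuous spin holds more and more information as $P$ grows.

For a given number of spins, how long does this growth last, and what ends it?

The usual theory replaces $K$ by $(\sigma\cdot\tau/N)^P$, which amounts to
allowing repeated indices. For that model the ground state is known at each
fixed $P$ \cite{CS,ABC}, and so is the threshold \cite{JLM}. Perry, Wein and
Bandeira \cite{PWB} give the expansion $E^2=\ln P+\ln\ln P+1+o(1)$ and
corresponding bounds on the threshold, again with $N\to\infty$ first. Dartois
and McKenna \cite{DM} give upper bounds for tensors of growing order, with all
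entries present. For distinct indices and $P\gtrsim\sqrt N$ we know of no
earlier determination of $E$, even to leading order.

The restriction to distinct indices decides the answer. It makes the variance
of the energy largest at the points $\{\pm1\}^N$, and so attracts the vacuum
to them. To describe the effect, put
\begin{equation}
\alpha=\frac PN,\qquad \ell=\ln\min\Big(P,\frac NP\Big),\qquad
\lambda=\frac{P^2\ell}N,
\end{equation}
\begin{equation}\label{Z}
Z(\lambda,b)=\int_\R e^{-\frac\lambda4(x^2-1)^2-b(x^2-1)}dx,\qquad
Z(\lambda)=\min_bZ(\lambda,b).
\end{equation}
Let $b(\lambda)$ be the minimizer, and let $\nu_\lambda$ be the law with density
proportional to the integrand at $b(\lambda)$. It has second moment $1$, and
$\nu_0$ is Gaussian. Set $b(\infty)=0$ and
$\nu_\infty=\frac12(\delta_1+\delta_{-1})$. For $1\ll P\ll N$ we shall prove
that the threshold $h_c$ and the depth are given by
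\begin{equation}\label{hc}
h_c^2=\ln\frac{P\ell\,Z(\lambda)^2}{2\pi e},\qquad E^2=h_c^2+1+o(1).
\end{equation}
We treat the glass, then the ferromagnet, and compare them in
Theorem~\ref{main}. After that we turn to $P$ proportional to $N$, and to
positive temperature.

We take the first formula in \eqref{hc} as the definition of $h_c$. The function
$Z$ is continuous on $[0,\infty)$, with $Z(0)^2=2\pi e$, and
$Z(\lambda)^2\sim Z(\lambda,0)^2\sim4\pi/\lambda$ at infinity. (For the lower
bound substitute $y=x^2-1$, keep a small symmetric interval, and use
$\cosh by\ge1$.) Hence $h_c^2=\ell+O(\ln\ell)$ when $\ell\to\infty$.

Products of vectors are coordinatewise, $\mu$ is the uniform probability on
$\Sigma$, and ``w.h.p.'' means with probability tending to $1$. We use Gaussian
concentration, the Sudakov--Fernique inequality and Dudley's bound \cite{AW}.

Let $e_k$ be the elementary symmetric polynomials and
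$M(a)=e_P(a)/\binom NP$, so that $K(\sigma,\tau)=M(\sigma\tau)$. Maclaurin's
inequality gives $K(\sigma,\sigma)\le1$ on $\Sigma$. Thus the maximum of $X$
over any fixed subset of $\Sigma$ concentrates on the scale $N^{-1/2}$. We need
sharper information on $M$. Put
\[
\psi(t)=t-\ln(1+t),\qquad \omega=\frac{P-1}{N+P-1}<\frac12,\qquad
U(a)=\sum_i\psi(\omega(a_i-1)).
\]

\begin{lemma}\label{sym}
(a) If $a_i\ge0$ and $\sum a_i=N$, then $M(a)\le e^{-U(a)}$.

(b) If $a\in\R^N$ has mean $m\in[-1,1]$ and $D=\alpha^2\sum(a_i-m)^2$, then
$|M(a)|\le\max(|m|,\frac12)^Pe^{CD}$ with an absolute constant $C$. If $D\le1$,
then
\[
M(a)=m^P-\tfrac12m^{P-2}D+O(D/P+D^{3/2}).
\]
\end{lemma}

\begin{proof}
(a) Let $d=a-1$, $x=1+td$ and $c=1+\omega td$, for $0<t<1$. Write $x^{ij}$ for
$x$ with coordinates $i,j$ removed. Since $\sum d_i=0$,
\[
\frac d{dt}e_P(x)=\frac1{2N}\sum_{i\ne j}(d_i-d_j)(\partial_i-\partial_j)e_P(x)
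=-\frac t{2N}\sum_{i\ne j}(d_i-d_j)^2e_{P-2}(x^{ij}).
\]
Expand $e_P(x)$ in $x_i,x_j$ and use $(k+1)e_{k+1}(x^{ij})\le Ne_k(x^{ij})$.
This gives
\[
e_P(x)\le\Big(x_i+\frac N{P-1}\Big)\Big(x_j+\frac N{P-1}\Big)e_{P-2}(x^{ij})
=\frac{c_ic_j}{\omega^2}e_{P-2}(x^{ij}).
\]
As $\sum c_i=N$, we obtain
\[
\frac d{dt}\ln e_P(x)\le-\frac1{2Nt}\sum_{i,j}\frac{(c_i-c_j)^2}{c_ic_j}
=\frac1t\sum_i\Big(1-\frac1{c_i}\Big)=\frac d{dt}\sum_i\ln c_i .
\]
Now integrate over $t$.

(b) With $d=a-m$ and falling factorials $(P)_k$,
\begin{equation}\label{expand}
M(m+d)=\sum_{k=0}^P\frac{(P)_k}{(N)_k}m^{P-k}e_k(d),\qquad
\frac{(P)_k}{(N)_k}\le\alpha^k .
\end{equation}
Here $e_1(d)=0$ and $e_2(d)=-|d|^2/2$. For complex $z$ we have
$|\prod(1+zd_i)|\le e^{|z|^2|d|^2/2}$, so Cauchy's estimate gives
$\alpha^k|e_k(d)|\le(eD/k)^{k/2}$. Both claims follow, the first because
$1+\sum_{k\ge2}(4eD/k)^{k/2}\le e^{CD}$.
\end{proof}

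The next lemma is a form of the PAC-Bayesian argument \cite{Ca}, which
Aden-Ali \cite{AA} has applied to tensor norms.

\begin{lemma}\label{pac}
Let $Y$ be a continuous centered Gaussian field on $\R^N$ with variance
$v(x)/N$, and let $\pi$ be a fixed probability measure. With probability at
least $1-N^{-1/2}$, all probability measures $Q$ with $\int v\,dQ<\infty$ and
finite relative entropy $\KL(Q|\pi)$ satisfy
\[
\Big(\int Y\,dQ\Big)^2\le\frac{2\KL(Q|\pi)+2\ln N}{N-1}\int v\,dQ .
\]
\end{lemma}

\begin{proof}
With $0/0=0$, the integral $\int e^{(N-1)Y^2/2v}d\pi$ has mean at most
$\sqrt N$. When it is at most $N$, the Gibbs variational principle gives
$\frac{N-1}2\int Y^2/v\,dQ\le\KL(Q|\pi)+\ln N$. Apply Cauchy--Schwarz.
\end{proof}

Consider first the glass. Apply Lemma~\ref{pac} to $X$, with
$Q=\mathcal N(\sqrt{1-\epsilon}\,\sigma,\epsilon I)$, $0<\epsilon\le\frac12$,
and with $\pi$ the product of the densities
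\begin{equation}\label{rho}
\rho(x)=\widetilde Z^{-1}\exp\Big(-\frac{tN}2\psi(\omega(x^2-1))-b(x^2-1)\Big),
\qquad t\ge0.
\end{equation}
Put $u=u(\sigma)=U((1-\epsilon)\sigma^2+\epsilon)$. Multilinearity and
Lemma~\ref{sym}(a) give
\[
\int X\,dQ=(1-\epsilon)^{P/2}X(\sigma),\qquad
\int v\,dQ=M((1-\epsilon)\sigma^2+\epsilon)\le e^{-u}.
\]
Since $\psi''\le4$ on $[-\frac12,\infty)$ and
$\sum\mathrm{Var}_Q(x_i^2)\le4\epsilon N$, we have
$\int U(x^2)dQ\le u+8\epsilon N\omega^2$. Also $\int|x|^2dQ=N$. Hence w.h.p.,
for all $\sigma\in\Sigma$,
\begin{equation}\label{star}
X(\sigma)^2\le\frac{N}{N-1}\,\frac{e^{-u}}{(1-\epsilon)^P}
\Big[\ln\frac{\widetilde Z^2}{2\pi e\epsilon}+tu+8t\epsilon N\omega^2
+\frac{2\ln N}N\Big].
\end{equation}
We shall also use $\psi(s)\ge s^2/(2+2|s|)$. Together with
$(|x|-1)^2\le\min(|x^2-1|,|x^2-1|^2)$, it gives
\begin{equation}\label{cube}
u(\sigma)\ge\frac{\omega^2}{16}\,\mathrm{dist}(\sigma,\{\pm1\}^N)^2 .
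\end{equation}

From here through Theorem~\ref{main} we assume $P\to\infty$ and $P/N\to0$. By
passing to subsequences we may also assume $\lambda\to\lambda_0\in[0,\infty]$.

\begin{lemma}\label{upper}
W.h.p.\ $\max X^2\le h_c^2+1+o(1)$. If random configurations $\sigma$ satisfy
$X(\sigma)^2\ge h_c^2+1-o(1)$ w.h.p., then $N^{-1}\sum\delta_{\sigma_i}$
converges weakly to $\nu_{\lambda_0}$ in probability.
\end{lemma}

\begin{proof}
Take $\epsilon=1/(P\ell)$, $t=h_c^2$ and $b=b(\lambda_0)$. Then
$tN\omega^2\sim\lambda$. The function $2\psi(\omega d)/\omega^2$ is
$(1+o(1))d^2$ on bounded sets and is at least $d^2/(1+\omega|d|)$. Dominated
convergence, or Laplace's method if $\lambda_0=\infty$, shows that
$\widetilde Z\sim Z(\lambda)$ and that $\rho$ converges weakly to
$\nu_{\lambda_0}$. Also $t\epsilon N\omega^2\sim\alpha\to0$. So \eqref{star}
reads
\begin{equation}\label{star2}
X(\sigma)^2\le\Big(1+\frac{1+o(1)}\ell\Big)e^{-u}\,[\,t+tu+o(1)\,],
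\end{equation}
which is at most $t+1+o(1)$.

Now let $f$ be Lipschitz with $|f|\le1$ and $\int f\,d\nu_{\lambda_0}=0$, and fix
$\delta>0$. Replace $\rho$ by the density proportional to $\rho e^{\delta f}$.
Hoeffding's lemma gives $\int\rho e^{\delta f}\le e^{\delta^2/2+o(1)}$, so the
bracket gains the term $\delta^2-2\delta N^{-1}\sum f(\sigma_i)+o(1)$. Using
$1+x\le e^x$, we see that w.h.p.\ every $\sigma$ with
$N^{-1}\sum f(\sigma_i)\ge\delta$ has $X(\sigma)^2\le t+1-\delta^2+o(1)$.
\end{proof}

Next consider the ferromagnet. We allow continuous messages, since they will
give the lower bound on $E$. For fixed $R$, call $\xi\in\Sigma$ \emph{regular}
if
\[
\max|\xi_i|\le R,\qquad D_0:=\alpha^2\sum(\xi_i^2-1)^2\le R/\ell .
\]
Put $s=s(\sigma)=\alpha\min_\pm|\sigma\pm\xi|^2$. The \emph{near zone} is
$\{s\le\sqrt\ell\}$, and the \emph{far zone} is its complement. We abbreviate
$K=K(\sigma,\xi)$.

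\begin{lemma}\label{ferro}
Let $\xi$ be regular, $h^2\sim\ell$, and $F_0=h(1-D_0/2)+1/(2h)$. Fix $\eta>0$.
Then $h|K|=o(1/h)$ in the far zone, and w.h.p., uniformly in $\xi$:

(i) in the near zone, $|X|\le4\ell^{1/4}$ and $h|K|+|X|\le F_0+o(1/h)$;

(ii) if $(1+\eta)/\ell\le s\le\sqrt\ell$, then $h|K|+|X|\le F_0-c/h$, where
$c=c(\eta)>0$;

(iii) $\max F\ge F_0-o(1/h)$.
\end{lemma}

\begin{proof}
Constants may depend on $R$. Since $|K|$ and $|X|$ are even, assume
$\sigma\cdot\xi\ge0$. The vector $\sigma\xi$ has mean $1-s/(2P)$ and
$\sqrt D\le\sqrt{D_0}+R\sqrt{\alpha s}$. As $s\le2P$ and $\alpha\to0$,
Lemma~\ref{sym}(b) gives
\begin{equation}\label{decay}
|K|\le e^{-s/5+C/\ell}.
\end{equation}
This proves the claim about the far zone.

Fix $R'$, and let $\sigma=\xi+w$ and $\tau=\xi+w'$ lie in the cap
$\alpha|w|^2\le R'/\ell$ of $\Sigma$. Then
$\alpha|\sigma\tau-\xi^2|\le\alpha R|w+w'|+\alpha|w||w'|=o(\ell^{-1/2})$. So
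$\sigma\tau$ has $D=D_0+o(1/\ell)$, and uniformly on the cap
\begin{equation}\label{local}
K(\sigma,\tau)=1-\frac{D_0}2-\frac\alpha2|\sigma-\tau|^2+o(1/\ell).
\end{equation}

Apply Lemma~\ref{pac} to $X-X(\xi)$, with $\pi=\mathcal N(\xi,\theta I/P)$ and
$Q=\mathcal N(\sigma,\theta I/P)$. Expanding in $\theta/P$ and using Maclaurin's
inequality gives $M(\sigma^2+\theta/P)-M(\sigma^2)\le e^\theta-1$. Hence w.h.p.
\[
(X(\sigma)-X(\xi))^2\le\frac N{N-1}\Big(\frac s\theta+\frac{2\ln N}N\Big)
\big(|\Psi(\sigma)-\Psi(\xi)|^2+e^\theta-1\big).
\]
Also $X(\xi)=o(1/h)$ w.h.p. With $\theta=1$ we get $|X|\le3\sqrt s+o(1/h)$
everywhere. With $\theta=\ell^{-1/2}$ and \eqref{local} we get
$|X|\le\sqrt s+o(1/h)$ on the cap. On the cap, therefore,
\[
h|K|+|X|\le F_0-\frac{(h\sqrt s-1)^2}{2h}+o(1/h).
\]
For $R'/\ell\le s\le\sqrt\ell$, \eqref{decay} gives
$h|K|+|X|\le h-\frac h6\min(s,1)+3\sqrt s+C/h$. This is less than $F_0-1/h$ if
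$R'$ is large enough. So (i) and (ii) hold.

The set $\{\sigma\in\Sigma:\alpha|\sigma-\xi|^2=1/\ell\}$ is a sphere of radius
$(1+o(1))(\alpha\ell)^{-1/2}$. Take a maximal subset separated by $\delta$
times this radius. On it, \eqref{local} gives
$|\Psi(\sigma)-\Psi(\tau)|^2\sim\alpha|\sigma-\tau|^2$. Sudakov--Fernique
comparison with a linear field gives $\E\max X\ge(1-\delta-o(1))/h$ on this
subset, while $hK=h(1-D_0/2)-1/(2h)+o(1/h)$ there. Concentration and
$\delta\to0$ give (iii).
\end{proof}

If the glass were shallower than Lemma~\ref{upper} allows, the vacuum would
transmit continuous messages faster than Shannon's bound permits. This gives
the lower bound on $E$. For related uses of information theory in bounding
Gaussian maxima from below, see \cite{Liu}, and \cite{IE} with the work of
Zadik discussed there.

\begin{lemma}\label{lower}
$E^2\ge h_c^2+1-o(1)$.
\end{lemma}

\begin{proof}
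Write $V(x)=\frac\lambda4\sum(x_i^2-1)^2$. We first show that for every $\eta>0$
there is an $R$ such that, for large $N$,
\begin{equation}\label{vol}
\frac1N\ln\int_{\rm regular}e^{-V(\xi)}d\mu(\xi)\ge
\ln\frac{Z(\lambda)}{\sqrt{2\pi e}}-\eta .
\end{equation}
Let the $x_i$ be independent, with density $p$ proportional to the integrand
of \eqref{Z} at $b=b(\lambda_0)$, restricted to $|x|\le R/2$. Put
$\xi=\sqrt Nx/|x|$. As $N\to\infty$ and then $R\to\infty$, the normalization of
$p$ divided by $Z(\lambda)$ tends to $1$, the second moment of $p$ tends to $1$,
and the second moment of $\lambda(x_1^2-1)^2$ stays bounded.

Thus for any small $\eta'>0$ and large $R$, with probability at least
$\frac12$ we have $\big||x|^2/N-1\big|\le\eta'$ and $V(x)\le CN$, where $C$ does
not depend on $R$. On this event $V(\xi)\le(N/|x|^2)^2V(x)$. Since
$\ell D_0=4V(\xi)/N$, the message $\xi$ is regular. Moreover
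\[
(2\pi)^{-N/2}e^{-|x|^2/2}e^{-V(\xi)}\ge
\Big(\frac{Z(\lambda)}{\sqrt{2\pi e}}\Big)^Ne^{-C\eta'N}\prod_ip(x_i).
\]
Integrating over the event proves \eqref{vol}.

Suppose now that $E^2\le h_c^2+1-2\delta$ along a subsequence. Take
$\eta=\delta/4$ and $h_0^2=h_c^2-\delta$. Send a regular message $\xi$ as
\[
y=g+h\sqrt N\,\Psi(\xi),\qquad h=h_0/(1-D_0/2).
\]
Let $\hat\sigma(y)$ be a measurable maximizer of
$\langle y,\Psi(\sigma)\rangle=\sqrt NF(\sigma)$, and put
\[
\mathcal B(y)=\{\tau\in\Sigma:\ \alpha\min_\pm|\tau\pm\hat\sigma(y)|^2\le
(1+\eta)/\ell\}.
\]
This is a union of two caps, so
$\mu(\mathcal B(y))\le(\frac{1+\eta}{P\ell})^{N/2}e^{o(N)}$. Since
$F_0^2=h_0^2+1+o(1)\ge E^2+\delta-o(1)$, Lemma~\ref{ferro} shows that
$\xi\in\mathcal B(y)$ w.h.p.

The logarithm of the likelihood ratio between the laws of $y$ and $g$,
evaluated at $y$, has variance $O(N\ell)$. By \eqref{local} its mean is
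\[
\tfrac N2h^2K(\xi,\xi)=\tfrac N2h_0^2+V(\xi)+o(N).
\]
Changing measure, we get
$\Pr(\xi\in\mathcal B(g))\ge e^{-Nh_0^2/2-V(\xi)-o(N)}$, uniformly in regular
$\xi$. Integrate over $\xi$ and use \eqref{vol}:
\[
\frac12\ln\frac{1+\eta}{P\ell}\ge-\frac{h_0^2}2+
\ln\frac{Z(\lambda)}{\sqrt{2\pi e}}-\eta-o(1).
\]
So $h_0^2\ge h_c^2-3\eta-o(1)$, a contradiction.
\end{proof}

Comparing the two phases gives the main result.

\begin{theorem}\label{main}
Let $P\to\infty$ and $P/N\to0$.

(a) $E^2=h_c^2+1+o(1)$. In particular,
\[
E^2=\begin{cases}\ln P+\ln\ln P+1+o(1),&P\ll\sqrt{N/\ln N},\\
\ln(2N/P)+o(1),&P\gg\sqrt{N/\ln N}.\end{cases}
\]

(b) If $h=0$ and $\lambda\to\lambda_0\in[0,\infty]$, the empirical law of the
spins of a vacuum converges weakly to $\nu_{\lambda_0}$ in probability.

(c) Let $\xi\in\{\pm1\}^N$, fix $\delta>0$, and let $m=\sigma\cdot\xi/N$ for a
vacuum $\sigma$. If $h^2\ge h_c^2+\delta$, then $|m|^P\to1$ in probability. If
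$h^2\le h_c^2-\delta$, then $m\to0$ in probability.
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Lemmas~\ref{upper} and \ref{lower} and
concentration. For (c), a change of signs allows us to take
$\xi=(1,\dots,1)$. Then $D_0=0$. Put $h_\pm^2=h_c^2\pm\delta$.

At $h=h_+$ we have $F_0^2=E^2+\delta+o(1)$. By Lemma~\ref{ferro}, a vacuum has
$s\le2/\ell$ and $K=1-O(1/\ell)$ w.h.p. The value of $K$ at a vacuum is
nondecreasing in $h$. So for all $h\ge h_+$, \eqref{decay} gives $s=O(1/\ell)$,
and $|m|^P=(1-s/2P)^P\to1$.

For $h\le h_-$, apply Lemma~\ref{ferro} at $h_-$. In the near zone
$F\le h_-|K|+|X|\le E-c/h_c$. The maximizer of $X$ is in the far zone, where
$F=X+o(1/h_c)$. Hence a vacuum has $X\ge E-o(1/h_c)$. By Lemma~\ref{upper} its
empirical law tends to the symmetric law $\nu_{\lambda_0}$. Its second moment
is $1$, so its mean $m$ tends to $0$.
\end{proof}

We can now locate the end of the growth. Let
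$I(v)=\int_\R e^{-(x^2-v)^2/2}dx$. Integration by parts gives
$2I''+2vI'+I=0$, so every critical point of $I$ is a strict local maximum. Since
$I'(0)>0$ and $I(\infty)=0$, there is exactly one, $v_*>0$. Numerically
$v_*\approx0.765$ and $I(v_*)\approx2.56$.

\begin{corollary}
As $N\to\infty$,
\[
\max_{2\le P\le N}E^2=\frac12\ln(N\ln N)+\ln\frac{I(v_*)^2}{2\pi}+o(1),
\]
and every maximizing $P$ satisfies $P\sim2v_*\sqrt{N/\ln N}$.
\end{corollary}

\begin{proof}
Use \eqref{star} with $\epsilon=1/P$. The choice $t=0$, $b=\frac12$ shows that
$E$ is bounded when $P$ is bounded. If $P\ge cN$, the choice $t=1$, $b=0$ has
$\widetilde Z^2=O(1/N)$ and gives w.h.p.
\begin{equation}\label{linear}
X(\sigma)^2\le C(1+u)e^{-u}\quad\text{for all }\sigma\in\Sigma,
\end{equation}
so $E$ is again bounded. Thus a maximizing $P$ falls under Theorem~\ref{main}.
With $v=\sqrt{\lambda/2}$, that theorem reads
\[
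E^2=\frac12\ln(2N\ell)+\ln\frac{vZ(2v^2)^2}{2\pi}+o(1).
\]
Here $2\ell\le\ln N$ and $vZ(2v^2)^2\le vZ(2v^2,0)^2=I(v)^2$. The latter is an
equality at $v_*$, because $I'(v_*)=0$ means $b(2v_*^2)=0$. So the claimed value
is an upper bound, and it is attained exactly when $2\ell\sim\ln N$ and
$v\to v_*$.
\end{proof}

Now let $P$ be proportional to $N$. By \eqref{cube} and \eqref{linear}, deep
configurations lie at bounded distance from a point of $\{\pm1\}^N$. These small
displacements still change $E$. We shall see that near each point the energy is
a damped copy of the stationary Gaussian field $Y$ with covariance
$e^{-|z-z'|^2/2}$, so we need the maximum of $2^N$ such copies.

The upper bound is an exponential form of Slepian's comparison, used for
spherical models by Stojnic \cite{St}.

\begin{lemma}\label{slepian}
Let $(W_j)$ be a finite centered Gaussian family with $\E W_j^2\le A$ and
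$\E(W_i-W_j)^2\le|z_i-z_j|^2$, where $z_j\in\R^n$ and $|z_j|^2=B$. For every
$\zeta>0$, the expected maximum of $k$ such families, coupled in any way, is at
most
\[
\sqrt{(A+B/\zeta)\,(n\ln(1+\zeta)+2\ln k)} .
\]
\end{lemma}

\begin{proof}
Let $G$ be standard Gaussian in $\R^n$, and let $\Delta$ be the covariance of
$(W_j)$ minus that of $(G\cdot z_j)$. For $\beta\ge t>0$ put
$f(x)=(\sum e^{\beta x_j})^{t/\beta}$ and $p_j=e^{\beta x_j}/\sum e^{\beta x_i}$.
Then
\[
\frac1f\sum_{i,j}\Delta_{ij}\partial_{ij}f=t^2\sum_jp_j\Delta_{jj}
+\frac{t(\beta-t)}2\sum_{i,j}p_ip_j(\Delta_{ii}+\Delta_{jj}-2\Delta_{ij})
\le t^2(A-B).
\]
Gaussian interpolation and $\beta\to\infty$ give
\[
\E e^{t\max W}\le e^{t^2(A-B)/2}\,\E e^{t\sqrt B|G|}
\le(1+\zeta)^{n/2}e^{t^2(A+B/\zeta)/2}.
\]
The last step uses
$2t\sqrt B|G|\le\frac\zeta{1+\zeta}|G|^2+\frac{1+\zeta}\zeta t^2B$. Sum over the
families, apply Jensen's inequality, and optimize in $t$.
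\end{proof}

For the lower bound we follow an idea of Huang and Sellke \cite{HS}: count
critical points, and check band by band that they are global maxima. Their
formula for the upper tail assumes that the field has no linear term, and $Y$
has one. For replica predictions with such a term see \cite{LFD}.

\begin{lemma}\label{kac}
Fix $\zeta>0$ and put
\[
L=\ln(4+4\zeta),\qquad p=\frac\zeta{1+\zeta},\qquad r=\frac{p\zeta}{L-p},\qquad
y=\frac L{\sqrt{L-p}},
\]
so that $y^2=(1+r/\zeta)L$. For the field $Y$ on $\R^n$,
\[
\Pr\Big(\max_{|z|^2=r}Y(z)\ge y\sqrt n\Big)\ge2^{-n}e^{-o(n)}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=p/\sqrt{L-p}$ and $\chi=\gamma/r$. Direct calculation gives
\begin{equation}\label{ids}
y+\chi=\gamma+\gamma^{-1},\quad r/\gamma^2=1+\zeta,\quad\chi^2r=1-p,\quad
y^2-\gamma^2=L+p .
\end{equation}
Clearly $\gamma^{-2}\ge L-1$. Also $\gamma^{-2}>3$, because
$\ln\frac4{1-p}-p-3p^2$ is smallest at $p=\frac56$, where it equals
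$\ln24-\frac{35}{12}>0$. Since $3(x-2+1/x)\ge x+1$ for $x\ge3$, it follows that
\begin{equation}\label{gap}
3(\gamma^{-1}-\gamma)^2\ge L .
\end{equation}

Fix $z_0$ on the sphere. With independent standard Gaussian tensors $G_k$, write
\[
Y(z_0+w)=e^{-|w|^2/2}\big(G_0+G_1\cdot w+W(w)\big),\qquad
W(w)=\sum_{k\ge2}\frac{\langle G_k,w^{\otimes k}\rangle}{\sqrt{k!}} .
\]
The other points of the sphere form the bands $|w|^2=2s$, $w\cdot z_0=-s$, for
$0<s\le2r$. We claim that w.h.p., on all bands,
\begin{equation}\label{band}
W(w)<\sqrt n\,\Theta(s),\qquad\Theta(s)=y(e^s-1)+\chi s .
\end{equation}

The covariance of $W$ is the convex function $e^x-1-x$ of $x=w\cdot w'$. Hence
Lemma~\ref{slepian} applies on one band, with
\[
A=e^{2s},\qquad B=2sq(e^{2s}-1),\qquad q=1-\frac s{2r},\qquad 2sq\le r .
\]
If $s^2<L$, use its limiting form $\E\max W\le\sqrt{nB}$. We have
\[
B=(e^s-1)^2\,q\cdot2s\coth(s/2)\le(e^s-1)^2q\,(4+s^2/3).
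\]
From $s\ge(e^s-1)(1-s/2)$ and \eqref{ids},
\[
\Theta(s)\ge(e^s-1)(\gamma^{-1}+\gamma q)\ge(e^s-1)\sqrt q\,(\gamma^{-1}+\gamma).
\]
So \eqref{gap} gives $\sqrt B<\Theta(s)$. If $s^2\ge L$, then
$e^{-s}\le4/(e^2L)<(\ln2)/L$, and
\[
(A+B/\zeta)\ln(1+\zeta)\le e^{2s}y^2\Big(1-\frac{\ln4}L\Big)
<y^2(e^s-1)^2<\Theta(s)^2 .
\]

By Sudakov--Fernique and concentration, w.h.p.\
$|\langle G_k,w^{\otimes k}\rangle|\le2\sqrt{kn}\,|w|^k$ for all $k$ and $w$.
Then $W/\sqrt n$ has a bounded Lipschitz constant on bounded sets. Concentration
on finitely many bands now gives \eqref{band} for $s\ge s_0$, for any fixed
$s_0>0$. For small $s$, note that $\nabla^2W(0)/\sqrt n$ is a GOE matrix with
norm $2+o(1)$. Thus $W/\sqrt n\le(2+o(1))s+Cs^{3/2}$, whereas
$\Theta(s)\ge(\gamma+\gamma^{-1})s$. This proves \eqref{band}.

At most one point of the sphere is a strict global maximum with
$Y\ge y\sqrt n$. By the Kac--Rice formula \cite{AW}, the expected number of such
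points is
\[
\text{area}\cdot(2\pi)^{-(n-1)/2}\,
\E\big[\,|\det\mathrm{Hess}\,Y(z_0)|\,;\ z_0\text{ is such a point}\ \big|\
G_1\parallel z_0\big].
\]
Under the conditioning write $G_1=\chi'\sqrt nz_0$. The event
$\{G_0\ge y\sqrt n,\ \chi'\ge\chi\}$ is independent of $W$ and has probability
$e^{-n(y^2+\chi^2r)/2-o(n)}$. On this event, \eqref{band} makes $z_0$ the strict
global maximum.

The spherical Hessian is the tangential part of
$\nabla^2W(0)-(G_0+\chi'\sqrt n)I$. The logarithmic potential of the semicircle
law at $\gamma+\gamma^{-1}$ is $\gamma^2/2-\ln\gamma$. So on the same event the
determinant has modulus at least $n^{n/2}e^{n(\gamma^2/2-\ln\gamma)-o(n)}$,
w.h.p.\ over $W$. The area is $(2\pi er/n)^{n/2}e^{o(n)}$. By \eqref{ids}, the
product of these factors has exponential rate
\[
\tfrac12\big[1+\ln(r/\gamma^2)+\gamma^2-y^2-\chi^2r\big]=-\ln2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{prop}
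If $P/N\to\alpha\in(0,1)$, then
\begin{equation}\label{formula}
E^2\longrightarrow\min_{t>0}\ \frac{e^{t-1}}t\,
\ln\Big(4+\frac{2t(1-\alpha)}\alpha\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put $\kappa=\alpha/(1-\alpha)$ and write a minimizer as $t=2\kappa\zeta$. Call
the minimum $E_\alpha^2$; it exceeds $\ln4$. Since $xe^{-x}\le1/e$,
\begin{equation}\label{saddle}
e^{-2\kappa r}(1+r/\zeta)\ln(4+4\zeta)\le E_\alpha^2\qquad(r\ge0),
\end{equation}
with equality when $2\kappa(\zeta+r)=1$. The stationarity condition for $\zeta$
says exactly that equality holds for the $r$ of Lemma~\ref{kac}.

\emph{Covariance near a vertex.} By \eqref{cube} and \eqref{linear}, for a large
fixed $R$, w.h.p.\ every configuration with $X>1$ has the form $\xi(1+w)$, where
$\xi\in\{\pm1\}^N$ and
\[
w\in T=\{w:\ 1+w\in\Sigma,\ w_i\ge-1,\ |w|\le R\}.
\]
For $w,w'\in T$ put $d=w+w'+ww'$. Then $|d|\le C$ and $\sum d_i=-|w-w'|^2/2$.
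Cauchy's estimate on the circle of radius $2$ gives $|e_k(d)|\le C2^{-k}$. The
identity \eqref{expand} with $m=1$ therefore gives, uniformly,
\begin{equation}\label{vertex}
K(1+w,1+w')=\prod_i(1+\alpha d_i)+o(1)
=e^{-\frac\alpha2|w-w'|^2-\sum\psi(\alpha d_i)}+o(1).
\end{equation}

Moreover $|\Psi(1+w)-\Psi(1+w')|\le C|w-w'|$. To see this, note that
$|\sum(w_i-w_i')|\le R|w-w'|$. So for complex $|z|\le1+1/|w-w'|$, the vector
$\sigma=1+w+z(w'-w)$ has $\sum|\sigma_i|^2\le N+C$. Maclaurin's inequality gives
$|\Psi(\sigma)|\le C$, and Cauchy's estimate in $z$ gives the claim.

Consequently we may replace any subset of $T$ by a maximal $\eta$-separated
subset of it. By Dudley's bound and concentration, this changes the expected
maximum over all $2^N$ vertices by at most $C\eta\sqrt{\ln(1/\eta)}$. We let
$\eta\to0$ after $N\to\infty$.

\emph{Upper bound.} Divide $T$ into $e^{o(N)}$ classes. A class specifies the
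set $J=\{i:|w_i|>N^{-1/4}\}$, which has at most $R^2\sqrt N$ elements. It also
specifies, to within $1/N$, the numbers $w_i$ for $i\in J$ and the norm
$|w_{J^c}|$. In one class put $z=\sqrt{\alpha(1-\alpha)}\,w_{J^c}$, moved by
$O(1/N)$ so that $|z|^2$ has a common value $r$.

The sum $\sum_J\psi(\alpha d_i)$ is nonnegative and is constant on the class up
to $o(1)$. The remaining sum is $\frac{\alpha^2}2|w_{J^c}+w'_{J^c}|^2+o(1)$. So
\eqref{vertex} becomes
\begin{equation}\label{BF}
K(1+w,1+w')=c\,e^{-2\kappa r}e^{-|z-z'|^2/2}+o(1),
\end{equation}
where $c\le1$ depends on the class, and $c=1$ if $J$ is empty. On an
$\eta$-separated subset, Lemma~\ref{slepian} applies to $\sqrt NX$ with
$k=2^N$, $A=(1+o(1))e^{-2\kappa r}$ and $B=Ar$. By \eqref{saddle}, the expected
maximum of $X$ is at most $E_\alpha+o(1)$. Concentration handles the union over
the classes.

\emph{Lower bound.} Take $r,y$ from Lemma~\ref{kac}, with $n=N-1$ and $\R^n$ the
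hyperplane $\sum z_i=0$. Choose greedily $2^{N-o(N)}$ vertices $\xi$ with
$|\xi\cdot\xi'|\le N-N^{3/4}$ for distinct pairs, and attach to them independent
copies $Y_\xi$ of $Y$. By Lemma~\ref{kac}, their maximum over $|z|^2=r$ is at
least $y\sqrt n$ with probability $e^{-o(N)}$. By concentration it is at least
$(y-o(1))\sqrt N$ w.h.p.

The maximizing $z$ is uniform on its sphere, so we may restrict to
$\max|z_i|\le N^{-1/3}$. We then pass to a maximal $\eta$-separated subset, at a
cost $C\eta\sqrt{N\ln(1/\eta)}$. For these $z$ put
$w_i=z_i/\sqrt{\alpha(1-\alpha)}-c_N$, where $c_N=O(1/N)$ is chosen to make
$1+w\in\Sigma$. At a single vertex, \eqref{BF} holds with $c=1$.

For two different vertices, $a=\xi\xi'(1+w)(1+w')$ has mean square
$m_2=1+O(N^{-1/2})$ and mean $m$ with $|m|\le1-N^{-1/4}+O(N^{-1/2})$. Write
$\alpha_N=P/N$. The coefficient of $x^P$ in $\prod(1-\alpha_N+\alpha_Na_ix)$ is
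$M(a)$ times a binomial probability that is at least $1/(N+1)$. Cauchy's
estimate on $|x|=1$ and the arithmetic--geometric mean inequality give
\[
|M(a)|\le(N+1)\big[(1-\alpha_N)^2+\alpha_N^2m_2+2\alpha_N(1-\alpha_N)|m|\big]^{N/2}
\to0 .
\]
Thus all increments of $\sqrt NX(\xi(1+w))$ have $1+o(1)$ times the variance of
those of $e^{-\kappa r}Y_\xi(z)$. Sudakov--Fernique gives
$\liminf E\ge e^{-\kappa r}y=E_\alpha$.
\end{proof}

As $\alpha\to0$, the right side of \eqref{formula} is $\ln(2/\alpha)+o(1)$, in
agreement with Theorem~\ref{main}. As $\alpha\to1$, it tends to Derrida's Ising
value $2\ln2$.

Finally we turn on the temperature, on the scale $1/\sqrt{\ln N}$ where the
transitions occur.

\begin{theorem}\label{temp}
Let $P=N^{a+o(1)}$ with $0<a<1$, and put $a'=\min(a,1-a)$. Let $f(\beta)=\beta^2/2$
for $\beta^2\le a'$, and $f(\beta)=\beta\sqrt{a'}-a'/2$ otherwise. For fixed
$\beta\ge0$, in probability,
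\[
\frac1{N\ln N}\ln\int e^{\beta N\sqrt{\ln N}\,X}d\mu\longrightarrow
\max\Big\{0,\ f(\beta)-\frac{a-a'}2\Big\}.
\]
\end{theorem}

\begin{proof}
Let $T=\{u\le\sqrt\ell\}$, with $u$ as in \eqref{star2}. W.h.p.\ $X=o(1)$ outside
$T$. The full integral is at least $1$, by Jensen's inequality and
$\int X\,d\mu=0$. Let $\phi(\beta)$ be the expectation of the left side with the
integral restricted to $T$. By concentration it suffices to show
$\phi\to f-(a-a')/2$.

For $a>\frac12$, \eqref{cube} covers $T$ by $2^N$ caps of angular radius
$N^{1/2-a+o(1)}$. So in all cases $\phi(0)\le-(a-a')/2+o(1)$. Gaussian
integration by parts gives $\phi'\le\beta$, and Theorem~\ref{main} gives
$\phi'\le E/\sqrt{\ln N}=\sqrt{a'}+o(1)$. Thus $\phi'\le f'+o(1)$. This proves
the upper bound, and reduces the lower bound to the case $\beta^2\ge a'$.

Since $X$ is multilinear, it is a spherical harmonic of degree $P$. Its average
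at overlap $q$ from its maximizer is therefore $G(q)\max X$. Here $G$ is the
Gegenbauer polynomial with $G(1)=1$, and $|G'|\le P(P+N-2)/(N-1)\le2P$ on
$[-1,1]$. By Markov's inequality, $X\ge(1-\eta)\max X$ on a fraction $1-\eta$ of
the cap $q\ge1-\eta^2/(2P)$. These points lie in $T$ w.h.p., and have measure
$P^{-N/2}e^{-O(N)}$. Letting $\eta\to0$ gives
$\phi(\beta)\ge\beta\sqrt{a'}-a/2-o(1)$, as required.
\end{proof}

For $a\le\frac12$ the system freezes at inverse temperature $\sqrt{\ln P}$ to
leading order, as found in \cite{Sa}. For $\frac12<a<\frac23$ there are two
transitions: a first order one at $\beta^2=2a-1$, and freezing at $\beta^2=1-a$.
For $a\ge\frac23$ they merge into one first order transition at
$\beta=a/(2\sqrt{1-a})$.

We have not determined the ferromagnetic threshold for $P$ proportional to $N$,
or the ferromagnetic boundary at positive temperature. Nor do we treat the
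diluted couplings proposed in \cite{Sa}. It is natural to ask how many couplings
are needed before the attraction to $\{\pm1\}^N$ appears there.

\begin{thebibliography}{99}
\small
\bibitem{So} N.~Sourlas, Spin-glass models as error-correcting codes,
Nature 339 (1989) 693.
\bibitem{De} B.~Derrida, Random-energy model: an exactly solvable model of
disordered systems, Phys. Rev. B 24 (1981) 2613.
\bibitem{Sa} D.~B.~Saakian, Spherical P-spin glass at $P\to\infty$ and the
information storing by continuous spins, arXiv preprint, June 1996.
\bibitem{CS} A.~Crisanti and H.-J.~Sommers, The spherical $p$-spin interaction
spin glass model: the statics, Z. Phys. B 87 (1992) 341.
\bibitem{ABC} A.~Auffinger, G.~Ben Arous and J.~\v Cern\'y, Random matrices and
complexity of spin glasses, Comm. Pure Appl. Math. 66 (2013) 165.
\bibitem{JLM} A.~Jagannath, P.~Lopatto and L.~Miolane, Statistical thresholds
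for tensor PCA, Ann. Appl. Probab. 30 (2020) 1910.
\bibitem{PWB} A.~Perry, A.~S.~Wein and A.~S.~Bandeira, Statistical limits of
spiked tensor models, arXiv:1612.07728.
\bibitem{DM} S.~Dartois and B.~McKenna, A moment-based approach to the injective
norm of random tensors, arXiv:2603.01342.
\bibitem{AW} J.-M.~Aza\"\i s and M.~Wschebor, Level Sets and Extrema of Random
Processes and Fields, Wiley, 2009.
\bibitem{Ca} O.~Catoni, PAC-Bayesian Supervised Classification, IMS Lecture
Notes 56, 2007.
\bibitem{AA} I.~Aden-Ali, On the injective norm of sums of random tensors and
the moments of Gaussian chaoses, preprint, 2025.
\bibitem{Liu} J.~Liu, From soft-minoration to information-constrained optimal
transport and spiked tensor models, arXiv:2305.08063.
\bibitem{IE} Information, estimation and the sub-Gaussian comparison theorem,
arXiv:2612.31552.
\bibitem{St} M.~Stojnic, Ground state energies of multipartite $p$-spin models
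-- partially lifted RDT view, arXiv:2509.05916.
\bibitem{HS} B.~Huang and M.~Sellke, A constructive proof of the spherical
Parisi formula, arXiv:2311.15495.
\bibitem{LFD} B.~Lacroix-A-Chez-Toine, Y.~V.~Fyodorov and P.~Le Doussal,
Replica-symmetry breaking transitions in the large deviations of the
ground-state of a spherical spin-glass, arXiv:2306.11927.
\end{thebibliography}

\end{document}
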